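\documentclass[onecolumn,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\DK}{\mbox{D-Krasulina}}
\newcommand{\DMK}{\mbox{DM-Krasulina}}

\begin{document}

\title{An Epoch-free Analysis of Distributed Krasulina's Method\\ for Streaming Principal Component Analysis}
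\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Raja and Bajwa that distributed Krasulina's method (\DK), started at a random vector and run for $t$ iterations on $N$ processors, estimates the top eigenvector of a covariance matrix with error $O(1/Nt)$. The original proof follows the error through three epochs, one of them divided into sub-epochs, and relies on moment generating functions. This paper gives a short, self-contained proof that needs neither. It rests on a single linear drift inequality for the squared tangent of the error angle. Stopping this inequality gives the probability of success, and iterating it gives the rate. The theorem is recovered with its stated constants, and in fact with a smaller error bound under a weaker condition on the step size.
\end{abstract}

\section{Introduction}\label{sec:intro}
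Krasulina's method \citep{krasulina} and Oja's rule \citep{oja} are the two classical algorithms for \emph{principal component analysis} (PCA) of a data stream. When samples arrive too quickly for one processor, the stream can be shared among $N$ processors that average their updates. \citet{raja} proved that the resulting algorithm, \DK, enjoys a speed-up that is linear in $N$. The purpose of this paper is to give a simpler proof of their theorem. We first describe where the difficulty lies.

\subsection{Streaming PCA from a Random Initialization}
The error of an estimate is usually measured by $\Psi=\sin^2\theta$, where $\theta$ is its angle to the top eigenvector. To first order, a step of size $\gamma$ lowers $\Psi$ in expectation by at least $2\gamma(\lambda_1-\lambda_2)\Psi(1-\Psi)$, where $\lambda_1-\lambda_2$ is the eigengap. At a random start in $\R^d$, the factor $1-\Psi$ is only of order $1/d$. The existing proof therefore shows that this factor doubles again and again, with a large-deviation bound for each doubling, before it turns to the rate.

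For $Y=\tan^2\theta$, the corresponding decrease is $2\gamma(\lambda_1-\lambda_2)Y$, which is linear at every angle. The price is that the noise variance gets multiplied by $(1+Y)^2$, a factor that is initially of order $d^2$. But
\begin{align}\label{eqn:split}
(1+Y)^2=1+(2+Y)Y.
\end{align}
The first summand yields the dimension-free noise term that we want. The second is proportional to $Y$, and the contraction absorbs it as long as $Y$ stays below \emph{one fixed threshold} of order $d$. One linear recursion thus governs the whole run.

\subsection{Our Contributions}
\begin{enumerate}
\item We prove the main theorem of \citet{raja}, restated here as Theorem~\ref{thm:RB}, from one drift inequality (Lemma~\ref{le:drift}). The other ingredients are a tail bound for the initial vector, Markov's inequality for a stopped process, and an induction. No result from the PCA literature is assumed.
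\item The same proof gives more (Theorem~\ref{thm:main}). For failure probability $\delta$, it removes the term of order $d^2/\delta^4$ from the condition on the step size. It also makes the transient term of the error decay faster, and it lowers the coefficient of that term from order $(d/\delta^2)^{5/(2\ln 2)}$ to order $d/\delta^2$.
\end{enumerate}

\subsection{Related Work}
\textbf{Analyses of Krasulina's method.} The closest works are \citet{balsubramani}, who introduced the epochs and the nested sample spaces, and \citet{raja}, who made that argument sensitive to the variance by means of Bennett's inequality. We retain two elementary steps from \citet{balsubramani} and reprove both: the computation of the mean update (their Lemmas~A.1--A.3), and the observation that discarding the outcomes with the largest error cannot raise the mean error (their Lemma~2.8). More recently, \citet{pham25} derived time-uniform bounds for a class of recursions that includes the one for $\sin^2\theta$. Their general theorem assumes a small initial error and stitches together bounds over many time intervals.

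\textbf{Tangents and stopping times.} Neither device is new to streaming PCA. \citet{li} bound the mean of $\tan^2\theta$ over a high-probability event for Oja's rule with a constant step size, treating a ``cold'' and a ``warm'' region of the sphere separately. \citet{desa} use optional stopping to show that a related iteration avoids its non-optimal fixed points. Drift inequalities with a summable remainder go back to \citet{robbins}. What we add is the use of \eqref{eqn:split} to obtain one variance-dependent inequality that holds from the random start onward and yields both conclusions of the theorem.

\textbf{Products of random matrices.} \citet{jain} analyze Oja's rule without epochs; see \citet{pham26} and \citet{gu} for recent extensions. This approach uses the fact that Oja's iterate is, up to scale, a product of independent matrices applied to the initial vector. The factors in Krasulina's method depend on the current iterate, so the approach does not apply directly to Theorem~\ref{thm:RB}.

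\subsection{Notational Convention and Paper Organization}
Vectors and matrices are set in bold. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $a\wedge b$ for $\min(a,b)$. Section~\ref{sec:model} fixes the model, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:proof} proves them from two lemmas, whose proofs are in Appendix~\ref{app:lemmas}. Appendix~\ref{app:levels} justifies a side remark and is not needed for either theorem.

\section{Problem Formulation}\label{sec:model}
\subsection{Data Model}
In iteration $t\geq1$, processor $i\in\{1,\dots,N\}$ receives a sample $\bx_{i,t}\in\R^d$. The samples are independent and identically distributed, and they satisfy the assumptions of \citet{raja}.
\begin{enumerate}[label=\textbf{[A\arabic*]}]
\item\label{A1} \emph{(Bounded samples)} The samples have mean zero, and $\|\bx_{i,t}\|_2\leq r$ almost surely for some $r\geq1$.
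\item\label{A2} \emph{(Eigengap)} The eigenvalues of $\bSigma:=\E\{\bx_{i,t}\bx_{i,t}^\tT\}$ satisfy $\lambda_1>\lambda_2\geq\dots\geq\lambda_d\geq0$.
\end{enumerate}
Let $\bq^*$ be a unit eigenvector of $\bSigma$ for $\lambda_1$, and put
$$\bA_t:=\frac1N\sum_{i=1}^N\bx_{i,t}\bx_{i,t}^\tT,\qquad \sigma_N^2:=\E\big\{\|\bA_t-\bSigma\|_F^2\big\}.$$
By independence, $\sigma_N^2=\sigma_1^2/N$. By Assumption~\ref{A1},
\begin{align}\label{eqn:basic}
\|\bA_t\|_F\leq r^2\qquad\text{and}\qquad \lambda_1^2+\sigma_N^2\leq\|\bSigma\|_F^2+\sigma_N^2=\E\big\{\|\bA_t\|_F^2\big\}\leq r^4.
\end{align}

\subsection{Distributed Krasulina's Method (\DK)}
The algorithm draws $\bv_0$ uniformly from the unit sphere, independently of the data. Given step sizes $\gamma_t$, it then computes
\begin{align}\label{eqn:update}
\bv_t=\bv_{t-1}+\gamma_t\Big(\bA_t\bv_{t-1}-\frac{\bv_{t-1}^\tT\bA_t\bv_{t-1}}{\|\bv_{t-1}\|_2^2}\,\bv_{t-1}\Big).
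\end{align}
The increment is orthogonal to $\bv_{t-1}$, so no iterate vanishes. We write $\cF_t:=\sigma(\bv_0,\bA_1,\dots,\bA_t)$.

\section{Convergence Analysis of \DK}\label{sec:results}
\begin{definition}[Potential functions]
The squared sine and squared tangent of the angle between $\bv_t$ and $\bq^*$ are
$$\Psi_t:=1-\frac{(\bv_t^\tT\bq^*)^2}{\|\bv_t\|_2^2}\qquad\text{and}\qquad Y_t:=\frac{\Psi_t}{1-\Psi_t}\in[\Psi_t,\infty].$$
\end{definition}

\begin{definition}[Nested sample spaces]\label{def:nested}
A \emph{schedule} consists of an integer $J\geq0$, times $0=t_0<\dots<t_J$, and positive levels $\epsilon_0,\dots,\epsilon_J$. Its nested sample spaces are the events
$$\Omega_t':=\big\{\Psi_l\leq1-\epsilon_j\text{ whenever }0\leq j\leq J\text{ and }t_j\leq l<t\big\}\in\cF_{t-1},\qquad t\geq1.$$
We write $\E_t\{\cdot\}:=\E\{\,\cdot\mid\Omega_t'\}$.
\end{definition}

The result to be proved is the following.
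\begin{theorem}[{\citealp[Section~4.1]{raja}}]\label{thm:RB}
Suppose \ref{A1} and \ref{A2} hold. Let $\delta\in(0,1)$, $c_0>2$, $c:=\frac{c_0}{2(\lambda_1-\lambda_2)}$, and $\gamma_t:=c/(L+t)$, where $L\geq L_1+L_2$ and
$$L_1:=\frac{64edr^4\max(1,c^2)}{\delta^2}\ln\frac4\delta,\qquad L_2:=\frac{512e^2d^2\sigma_N^2\max(1,c^2)}{\delta^4}\ln\frac4\delta.$$
Then there are nested sample spaces with $\bbP(\cap_{t>0}\Omega_t')\geq1-\delta$ such that, for all $t\geq1$,
$$\E_t\{\Psi_t\}\leq C_1\Big(\frac{L+1}{t+L+1}\Big)^{c_0/2}+C_2\,\frac{\sigma_N^2}{t+L+1},$$
where
$$C_1:=\frac12\Big(\frac{4ed}{\delta^2}\Big)^{\frac{5}{2\ln2}}e^{2c^2\lambda_1^2/L},\qquad C_2:=\frac{8c^2e^{(c_0+2c^2\lambda_1^2)/L}}{c_0-2}.$$
\end{theorem}

We obtain it from a stronger statement, in which the schedule has only one level ($J=0$).
\begin{theorem}\label{thm:main}
Suppose \ref{A1} and \ref{A2} hold. Let $\delta$, $c_0$, $c$ be as in Theorem~\ref{thm:RB}, put $\epsilon:=\delta^2/(8ed)$, and let $\gamma_t:=c/(L+t)$ with $L\geq10c^2r^4/\epsilon$. Then the events $\Omega_t':=\{\Psi_l\leq1-\epsilon\text{ for all }0\leq l<t\}$ satisfy $\bbP(\cap_{t>0}\Omega_t')\geq1-\delta$ and, for all $t\geq1$,
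\begin{align}\label{eqn:main}
\E_t\{\Psi_t\}\leq\frac1\epsilon\Big(\frac{L+1}{t+L+1}\Big)^{c_0-1}+\frac{5c^2}{c_0-2}\cdot\frac{\sigma_N^2}{t+L+1}.
\end{align}
\end{theorem}

\begin{remark}\label{rem:levels}
Theorem~\ref{thm:RB} asks only that some schedule exist. Theorem~\ref{thm:main} nevertheless also holds for the particular multi-level schedules constructed by \citet{raja}; see Appendix~\ref{app:levels}.
\end{remark}

\textbf{Discussion.} Since $c_0>2$, the first term in \eqref{eqn:main} is $o(1/t)$, while the second is $O(1/Nt)$. The mini-batch algorithm \DMK~of \citet{raja} is iteration \eqref{eqn:update} with a batch of $B$ samples in place of $N$, so both theorems cover it as well. With a budget of $T$ samples and $t=T/B$, the bound \eqref{eqn:main} is $O(1/T)$ whenever $B\leq T^{1-1/(c_0-1)}$. This range contains their range $B\leq T^{1-2/c_0}$.

\section{Proof of the Main Result}\label{sec:proof}
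We work under the hypotheses of Theorem~\ref{thm:main} and abbreviate
$$\alpha:=c_0-1>1,\qquad M:=\frac1\epsilon-1\geq\frac{16d}{\delta^2}.$$
Note that $\Psi_t\leq1-\epsilon$ if and only if $Y_t\leq M$. Also, $cr^2\geq c\lambda_1\geq c_0/2>1$ by \eqref{eqn:basic}, so that $L\geq5c_0>10$. In particular, $0<1-\alpha/(t+L)<1$.

\subsection{Drift Inequality and Initialization}
The first lemma describes one iteration, and the second describes the starting point.
\begin{lemma}\label{le:drift}
For every $t\geq1$, on the event $\{Y_{t-1}\leq M\}$,
$$\E\{Y_t\mid\cF_{t-1}\}\leq\Big(1-\frac{\alpha}{t+L}\Big)Y_{t-1}+5\gamma_t^2\sigma_N^2.$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

\begin{lemma}\label{le:init}
For every $y>0$, we have $\bbP(Y_0>y)\leq\sqrt{d/y}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:init}.
\end{proof}

\subsection{Probability of Success and Rate of Convergence}
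\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Probability.} Let $Z_t:=Y_t/M$ and $\tau:=\inf\{t\geq0:Z_t>1\}$, so that $\Omega_t'=\{\tau\geq t\}$. Since $M\geq1$, Lemma~\ref{le:drift} gives
\begin{align}\label{eqn:Z}
\E\{Z_t-Z_{t-1}\mid\cF_{t-1}\}\leq5\gamma_t^2\sigma_N^2\qquad\text{on }\{\tau\geq t\}.
\end{align}
The sum of the right-hand sides over all $t\geq1$ is at most $5c^2r^4/L\leq\epsilon/2\leq\delta/2$. Markov's inequality and summation of \eqref{eqn:Z} therefore yield
$$\bbP(\tau\leq t\mid\bv_0)\leq\E\{Z_{t\wedge\tau}\mid\bv_0\}\leq Z_0+\delta/2.$$
The left-hand side is also at most $1$. Letting $t\to\infty$, averaging over $\bv_0$, and applying Lemma~\ref{le:init}, we get
$$\bbP(\tau<\infty)\leq\E\{Z_0\wedge1\}+\frac\delta2=\int_0^1\bbP(Y_0>Ms)\,ds+\frac\delta2\leq2\sqrt{\frac dM}+\frac\delta2\leq\delta.$$

\emph{Step 2: Rate.} Put $y_0:=1/\epsilon$ and $y_t:=\E_t\{Y_t\}$ for $t\geq1$. We first observe that $\E_t\{Y_{t-1}\}\leq y_{t-1}$. For $t=1$, this holds because $Y_0\leq M$ on $\Omega_1'$. For $t\geq2$, the event $\Omega_t'=\Omega_{t-1}'\cap\{Y_{t-1}\leq M\}$ arises from $\Omega_{t-1}'$ by discarding the largest values of $Y_{t-1}$, which cannot raise its mean.

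Now write $n:=t+L$ and $b:=5c^2\sigma_N^2/(\alpha-1)$. Averaging Lemma~\ref{le:drift} over $\Omega_t'\in\cF_{t-1}$ gives
$$y_t\leq\Big(1-\frac\alpha n\Big)y_{t-1}+\frac{(\alpha-1)b}{n^2},$$
while Bernoulli's inequality gives
\begin{align}\label{eqn:bernoulli}
0<1-\frac\alpha n\leq\Big(1-\frac1n\Big)^\alpha\leq\Big(\frac n{n+1}\Big)^\alpha.
\end{align}
Suppose that $y_{t-1}\leq\frac1\epsilon\big(\frac{L+1}n\big)^\alpha+\frac bn$, as is the case for $t=1$. Then
$$y_t\leq\frac1\epsilon\Big(\frac{L+1}{n+1}\Big)^\alpha+\frac{(n-1)b}{n^2}\leq\frac1\epsilon\Big(\frac{L+1}{n+1}\Big)^\alpha+\frac b{n+1}.$$
By induction this holds for every $t\geq1$, and \eqref{eqn:main} follows from $\Psi_t\leq Y_t$.
\end{proof}

It remains to compare constants.
\begin{proof}[Proof of Theorem~\ref{thm:RB}]
We have $L_1\geq(8\ln4)c^2r^4/\epsilon\geq10c^2r^4/\epsilon$, so Theorem~\ref{thm:main} applies. With $x:=4ed/\delta^2\geq2$, we have $1/\epsilon=2x\leq x^3/2\leq C_1$, because $5/(2\ln2)>3$. Finally, $c_0-1\geq c_0/2$ and $5c^2/(c_0-2)\leq C_2$. Hence each term in \eqref{eqn:main} is at most the corresponding term in Theorem~\ref{thm:RB}.
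\end{proof}

\section{Conclusion}
We have shown that the convergence theorem for \DK~follows from one linear drift inequality. The epochs of the earlier proof compensate for the weak drift of $\sin^2\theta$ near a random start, and they become unnecessary once the error is tracked through $\tan^2\theta$. Our condition on $L$ is still linear in $d$, because we control the inverse overlap with $\bq^*$ by its worst case on $\Omega_t'$. We do not address whether this dependence can be reduced further.

\appendix
\section{Proofs of the Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{le:drift}}\label{app:drift}
All expectations in this proof are conditional on $\cF_{t-1}$. Write $\gamma:=\gamma_t$, $\Psi:=\Psi_{t-1}$, $Y:=Y_{t-1}$, and
$$\bu:=\frac{\bv_{t-1}}{\|\bv_{t-1}\|_2},\qquad \bP:=\bI-\bu\bu^\tT,\qquad \bg:=\bP\bA_t\bu,\qquad S:=1+Y=\frac1{(\bu^\tT\bq^*)^2}.$$
Then $1\leq S\leq1/\epsilon$ and $S\Psi=Y$. By \eqref{eqn:update}, $\bv_t$ is a positive multiple of $\bu+\gamma\bg$, where $\bg\perp\bu$ and $\|\bg\|_2\leq r^2$.

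\emph{Expansion of one step.} Put $z:=\gamma\,\bg^\tT\bq^*/\bu^\tT\bq^*$ and $w:=\gamma^2S\|\bg\|_2^2$. Then
$$z^2\leq w\leq\frac{c^2r^4}{\epsilon L^2}\leq\frac1{10L}\leq\frac1{100}.$$
Using $\gamma^2\|\bg\|_2^2\leq w$, we obtain
$$\frac{1+Y_t}{S}=\frac{1+\gamma^2\|\bg\|_2^2}{(1+z)^2}\leq\frac{1+w}{(1+z)^2}=1-2z+\frac{w+(3+2z)z^2}{(1+z)^2}\leq1-2z+5w.$$
The last step uses $z^2\leq w$ and the fact that $4+2z\leq5(1+z)^2$ for $|z|\leq1/10$. Thus
\begin{align}\label{eqn:path}
Y_t\leq Y-2Sz+5\gamma^2S^2\|\bg\|_2^2.
\end{align}

\emph{The first-order term.} We have $\E\{\bg\}=\bP\bSigma\bu$, so $\E\{\bg^\tT\bq^*\}=(\lambda_1-\bu^\tT\bSigma\bu)\,\bu^\tT\bq^*$. Since $\bu^\tT\bSigma\bu\leq\lambda_1(1-\Psi)+\lambda_2\Psi$, it follows that
\begin{align}\label{eqn:first}
S\,\E\{z\}=\gamma S(\lambda_1-\bu^\tT\bSigma\bu)\geq\gamma(\lambda_1-\lambda_2)Y.
\end{align}

\emph{The second-order term.} As $\bP\bu=\mathbf 0$, we may also write $\E\{\bg\}=\bP(\bSigma-\lambda_1\bI)\bu$. The matrix $\bSigma-\lambda_1\bI$ annihilates $\bq^*$ and has spectral norm at most $\lambda_1$, so $\|\E\{\bg\}\|_2^2\leq\lambda_1^2\Psi$. Moreover, $\|\bg-\E\{\bg\}\|_2\leq\|\bA_t-\bSigma\|_F$. Hence $\E\{\|\bg\|_2^2\}\leq\lambda_1^2\Psi+\sigma_N^2$. By \eqref{eqn:split}, $S^2=1+(1+S)Y\leq1+2SY$, and so \eqref{eqn:basic} gives
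\begin{align}\label{eqn:second}
S^2\,\E\{\|\bg\|_2^2\}\leq\lambda_1^2SY+\sigma_N^2(1+2SY)\leq\sigma_N^2+\frac{2r^4}{\epsilon}\,Y.
\end{align}

Inserting \eqref{eqn:first} and \eqref{eqn:second} into the expectation of \eqref{eqn:path}, we find
$$\E\{Y_t\}\leq\Big(1-2\gamma(\lambda_1-\lambda_2)+\frac{10\gamma^2r^4}{\epsilon}\Big)Y+5\gamma^2\sigma_N^2.$$
Here $2\gamma(\lambda_1-\lambda_2)=c_0/(t+L)$ and $10\gamma^2r^4/\epsilon\leq L/(t+L)^2\leq1/(t+L)$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{le:init}}\label{app:init}
The vector $\bv_0$ is distributed as $\bh/\|\bh\|_2$ for a standard Gaussian vector $\bh$. Split $\bh=h_1\bq^*+\bh_\perp$ with $\bh_\perp\perp\bq^*$. Then $|h_1|$ is independent of $\bh_\perp$ and has a density bounded by $1$, so
$$\bbP(Y_0>y)=\bbP\Big(|h_1|<\frac{\|\bh_\perp\|_2}{\sqrt y}\Big)\leq\frac{\E\{\|\bh_\perp\|_2\}}{\sqrt y}\leq\sqrt{\frac dy},$$
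as claimed. \qed

\section{Schedules with Several Levels}\label{app:levels}
This appendix justifies Remark~\ref{rem:levels}. The schedules in \citet[Conditions~C1 and~C2]{raja} satisfy
$$\epsilon_0=\epsilon,\qquad \epsilon_j\leq\min(2^j\epsilon,\,1/2),\qquad t_j+L+1\geq e^{5j/c_0}(L+1).$$
In Step~1 of the proof of Theorem~\ref{thm:main}, take instead $Z_t:=Y_t/M_t$, where
$$M_t:=\max\Big\{1,\;M\Big(\frac{L+1}{t+L+1}\Big)^\alpha\Big\}.$$
We have $1\leq M_t\leq M_0=M$, and \eqref{eqn:bernoulli} gives $M_t\geq\big(1-\frac{\alpha}{t+L}\big)M_{t-1}$. Thus \eqref{eqn:Z} still follows from Lemma~\ref{le:drift}. Step~1 then shows that, with probability at least $1-\delta$, we have $Y_t\leq M_t$ for all $t$. For $j\geq1$ and $t\geq t_j$, the inequality $\alpha\geq c_0/2$ gives
$$M_t\leq\max\Big\{1,\frac{e^{-5j/2}}{\epsilon}\Big\}\leq\max\Big\{1,\frac1{2^{j+1}\epsilon}\Big\}\leq\frac1{2\epsilon_j}\leq\frac1{\epsilon_j}-1,$$
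so $Y_t\leq M_t$ implies $\Psi_t\leq1-\epsilon_j$. The same implication holds for $j=0$ because $M_t\leq M$. Hence the nested sample spaces of the schedule satisfy $\bbP(\cap_{t>0}\Omega_t')\geq1-\delta$. Step~2 applies unchanged, since each $\Omega_t'$ is again obtained from its predecessor by bounding $Y_{t-1}$ by a deterministic number that is at most $M$.

\begin{thebibliography}{99}
\bibitem[Balsubramani et~al.(2013)]{balsubramani}
A.~Balsubramani, S.~Dasgupta, and Y.~Freund. The fast convergence of incremental PCA. In \emph{Advances in Neural Information Processing Systems}, pages 3174--3182, 2013. arXiv:1501.03796.

\bibitem[De~Sa et~al.(2015)]{desa}
C.~De~Sa, K.~Olukotun, and C.~R\'e. Global convergence of stochastic gradient descent for some non-convex matrix problems. In \emph{International Conference on Machine Learning}, 2015. arXiv:1411.1134.

\bibitem[Gu et~al.(2026)]{gu}
A.~Gu, S.~Kumar, K.~Tian, and C.~Yang. Gap-free streaming PCA beyond rank-one updates: Near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

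\bibitem[Jain et~al.(2016)]{jain}
P.~Jain, C.~Jin, S.~M. Kakade, P.~Netrapalli, and A.~Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. In \emph{Conference on Learning Theory}, 2016. arXiv:1602.06929.

\bibitem[Krasulina(1969)]{krasulina}
T.~P. Krasulina. The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix. \emph{USSR Computational Mathematics and Mathematical Physics}, 9(6):189--195, 1969.

\bibitem[Li et~al.(2018)]{li}
C.~J. Li, M.~Wang, H.~Liu, and T.~Zhang. Near-optimal stochastic approximation for online principal component estimation. \emph{Mathematical Programming}, 167:75--97, 2018. arXiv:1603.05305.

\bibitem[Oja and Karhunen(1985)]{oja}
E.~Oja and J.~Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. \emph{Journal of Mathematical Analysis and Applications}, 106(1):69--84, 1985.

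\bibitem[Pham et~al.(2025)]{pham25}
T.~Pham, A.~Rinaldo, and P.~Sarkar. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273, 2025.

\bibitem[Pham et~al.(2026)]{pham26}
T.~Pham, A.~Rinaldo, and P.~Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.

\bibitem[Raja and Bajwa(2020)]{raja}
H.~Raja and W.~U. Bajwa. Distributed stochastic algorithms for high-rate streaming principal component analysis. arXiv:2001.01017, 2020. Journal version in \emph{Transactions on Machine Learning Research}, 2022.

\bibitem[Robbins and Siegmund(1971)]{robbins}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
\end{thebibliography}

\end{document}
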